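# The Communication Complexity of Non-Convex Federated Learning in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated algorithms spend local computation to save communication. We determine how much can be saved on smooth non-convex problems when the model size is fixed and the accuracy increases. In every dimension $n\ge12$, reaching $\|\nabla f\|^2\le\epsilon$ takes $\Theta(1/\epsilon)$ bits. Under the Kurdyka–Łojasiewicz (KL) inequality with exponent $\theta$ and condition number $\rho$, reaching $f-f^*\le\epsilon$ takes $\Theta(\rho\log(1/\epsilon))$ bits for $\theta=1/2$ and $\Theta(\rho/\epsilon^{2\theta-1})$ bits for $\theta\in(1/2,1)$. The lower bounds hold for all randomized protocols with unlimited local computation, and no logarithmic factor is lost. Moreover, the KL rates cannot be improved even as asymptotic statements about a single instance.

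## I. Introduction

In federated learning (FL), communication is expensive and local computation is comparatively cheap. Algorithms such as FedAvg [2], FedPD [3] and the hybrid method FedGiA of Zhou and Li [1] therefore perform many local updates between aggregations. For FedGiA, Table I of [1] reports $O(1/\epsilon)$ communication rounds (CR) to reach $\|\nabla f\|^2\le\epsilon$. Under the KL property, it reports $O(\log(1/\epsilon))$ or $O(1/\epsilon^{2\theta-1})$ CR to reach an objective gap $\epsilon$. These are also the orders of plain gradient descent (GD). Could a better use of local computation improve them?

The question has to be asked in fixed dimension. A model does not grow when the tolerance is lowered, and KL rates [1], [4] are asymptotic statements about one function on one space. Fixed dimension also permits real improvements. Convex problems need only polylogarithmically many bits [13], and non-convex problems in the plane need only $O(\epsilon^{-1/2})$ evaluations [11]. This paper shows that, from dimension twelve on, none of the three orders can be improved.

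### A. Related work

*Lower bounds in high dimension.* GD is optimal among oracle algorithms for finding stationary points [5] and for the KL exponent $1/2$ [6]. See [7] for other exponents. Distributed lower bounds are known when local updates obey a span-type restriction [3], [8]. The chain constructions in [3], [5], [6], [8] use a new coordinate for each step, so their dimension grows with the bound being proved.

*Lower bounds in fixed dimension.* The oracle problem was studied in [9]–[11], with tight results in the plane. The recent preprint [12] shows that, for fixed $n\ge6$, randomized oracle algorithms for stationary points improve on GD by at most a polylogarithmic factor. This is the closest earlier result. An oracle bound does not constrain a client that knows its whole loss and may send any function of it. Our proofs do not use [12], and we claim no priority for multiscale instances as such.

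*Communication complexity.* The bit model for optimization goes back to [13], and discrete local search was treated in [14]. Hidden paths and the symmetry argument between two paths come from [15], [16]. Our reduction from set disjointness, including its gadget on $\mathbb Z_4$, is that of Göös and Pitassi [18], which builds on [17].

### B. Contributions

I) We determine the orders in Table I. The lower bounds allow arbitrary local computation, arbitrary messages, shared randomness and a free downlink.

**Table I.** Optimal number of bits for fixed $m\ge2$ clients and fixed $n\ge12$. The parameters are defined in Section II.

| Goal | KL exponent | Bits | Result |
|---|---|---|---|
| Type-I: $\Vert\nabla f\Vert^2\le\epsilon$ | not assumed | $\Theta(r\Delta/\epsilon)$ | Theorem IV.1 |
| Type-II: $f-f^*\le\epsilon$ | $\theta=1/2$ | $\Theta(\rho\log(\Delta/\epsilon))$ | Theorem IV.2 |
| Type-II: $f-f^*\le\epsilon$ | $\theta\in(1/2,1)$ | $\Theta(\rho(\Delta/\epsilon)^{2\theta-1})$ | Theorem IV.2 |

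II) We construct one random instance, independent of the protocol and of the accuracy, on which the KL rates cannot be beaten asymptotically (Theorem IV.3).

III) The orders in Table I are also lower bounds for randomized first-order oracle algorithms in every dimension $n\ge8$ (Corollary IV.1). In these dimensions this removes the polylogarithmic loss in [12]. We know of no earlier tight KL lower bound in fixed dimension.

### C. Organization and notation

Section II gives the model, and Section III a matching algorithm. Section IV states the results, and Section V the two lemmas behind them. All proofs are in the appendices.

The letters $c,C$ denote positive absolute constants that may change between lines. In statements about $\theta>1/2$ they may depend on $\theta$. We write $t_+=\max\{t,0\}$, and $B(x,d)$ is a closed Euclidean ball. For a bit string $\xi$, the string $\xi^t$ is $\xi$ with bit $t$ flipped.

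## II. FL with Unrestricted Clients

Client $i\in[m]$ holds $f_i:\mathbb R^n\to\mathbb R$. The objective is $f=\frac1m\sum_if_i$, and $f^*=\inf f$.

### A. Protocols

**Definition II.1.** In a *protocol*, clients write bits on a board that everyone can read. The board and a shared random string determine who writes next. Each bit is an arbitrary measurable function of the board, the random string and the writer's entire loss function. The server's estimate $x^k$ is a function of the first $k$ bits and the random string.

This covers any number of local gradient or ADMM steps, exact solution of subproblems, and any compression scheme.

### B. Problem classes

**Assumption II.1.** Every $f_i$ is bounded below and has an $r$-Lipschitz gradient. The level sets of $f$ are bounded, and $f(0)-f^*\le\Delta$.

**Assumption II.2.** For some $\theta\in[1/2,1)$ and $\nu>0$,
$$(f(x)-f^*)^{2\theta}\le\nu\|\nabla f(x)\|^2\quad\text{whenever } f(x)-f^*\le\Delta .$$

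The second assumption is the KL inequality with the desingularizing function used in [1]. Here it is imposed on $f$, throughout a level set. Its condition number is
$$\rho:=r\nu\Delta^{1-2\theta}.$$
Exponents below $1/2$ are excluded by the inequality $\|\nabla f\|^2\le2r(f-f^*)$.

Let $\mathsf B_{\rm I}(\epsilon)$ be the least $k$ for which some protocol achieves $\|\nabla f(x^k)\|^2\le\epsilon$ with probability at least $3/4$ on every instance satisfying Assumption II.1. Define $\mathsf B_{\rm II}(\epsilon)$ in the same way for $f(x^k)-f^*\le\epsilon$ under both assumptions.

## III. Algorithmic Design

The upper bounds come from GD with modular quantization, an idea used in [19]. The local gradients may be large, but their average is known to be small, so residues determine it.

> **Algorithm 1.** Set $x=0$, $G=\sqrt{2r\Delta}$ and $N=\lceil13m\sqrt n\rceil$. Repeat:
>
> 1. *Upload.* With $\eta=G/(5\sqrt n)$, client $i$ rounds $\nabla f_i(x)/\eta$ to a nearest $q_i\in\mathbb Z^n$ and sends $q_i\bmod N$.
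> 2. *Aggregation.* The server broadcasts the representative $q\in(-N/2,N/2]^n$ of $\sum_iq_i\bmod N$. Put $\hat g=\eta q/m$.
> 3. *Update.* If $\|\hat g\|\le2G/5$, halve $G$. Otherwise set $x\leftarrow x-\hat g/(2r)$ and double $G$.

A round uses one gradient per client and $O(mn\log(mn))$ bits, whatever the accuracy.

## IV. Complexity Analysis

Throughout this section, $m\ge2$. The dimension satisfies $n\ge12$, except in Corollary IV.1.

### A. Worst-case complexity

**Theorem IV.1.** If $r\Delta/\epsilon\ge C$, then
$$c\,\frac{r\Delta}{\epsilon}\le\mathsf B_{\rm I}(\epsilon)\le C\,mn\log(mn)\,\frac{r\Delta}{\epsilon}.$$

**Theorem IV.2.** Let $\rho\ge C$ and $\Delta/\epsilon\ge C$, and put
$$T=\begin{cases}\rho\ln(\Delta/\epsilon),&\theta=1/2,\\ \rho(\Delta/\epsilon)^{2\theta-1},&\theta\in(1/2,1).\end{cases}$$
Then $cT\le\mathsf B_{\rm II}(\epsilon)\le C\,mn\log(mn)\,T$.

**Remark IV.1.** If each client uploads at most $b$ bits per round, dividing these lower bounds by $mb$ gives lower bounds on CR. For messages of fixed precision, the orders reported in [1] are therefore optimal, however much local work is done. For numbers with $O(\log(1/\epsilon))$ bits, local work saves at most a logarithmic factor in CR.

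### B. Convergence rate on a single instance

In Theorem IV.2 the hard instance depends on $\epsilon$. This leaves open a protocol that eventually beats the KL rate on each instance. The next result rules that out.

**Theorem IV.3.** Let $\theta\in[1/2,1)$ and $\rho\ge C$. There is a distribution on instances satisfying Assumptions II.1 and II.2 with the following property. For every protocol, with probability at least $1/3$, infinitely many $k$ satisfy
$$f(x^k)-f^*\ge\begin{cases}\Delta e^{-Ck/\rho},&\theta=1/2,\\ c\Delta(\rho/k)^{1/(2\theta-1)},&\theta\in(1/2,1).\end{cases}$$

**Corollary IV.1.** Let $n\ge8$. The lower bounds of Theorems IV.1 and IV.2 also hold for the number of queries made by a randomized algorithm with an exact oracle for $(f,\nabla f)$.

## V. Hard Instances

Normalize the slope and the curvature to be of order one, and hide a descending valley of length $\tau$. Its depth becomes $\tau$, so smoothness forces a width of $\sqrt\tau$. Such a valley can be followed in about $\sqrt\tau$ long strides.

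To prevent this, we repeatedly widen the valley into a chamber with a nearly flat floor and hide a smaller copy of the construction in that floor. The position of the next chamber is a checksum of the choices made so far. Changing any one of $c\tau$ bits then diverts the valley, and different bits divert it to different places. The next definition records this property.

**Definition V.1.** A *cell* is a compact set $Q\subset\mathbb R^8$ with a width $w_Q>0$ and a color in $\{0,1\}$. Its *halo* is $Q^+=\{x:\operatorname{dist}(x,Q)<w_Q\}$.

A *cell system* is a countable family of cells of bounded widths. Any two distinct cells of the same color must either have disjoint halos or satisfy, in some order, $Q'^+\subset Q$ and $w_{Q'}\le w_Q/1000$.

Each cell carries four possible *marks*. Functions $\phi_\xi$, indexed by $\xi\in\{0,1\}^I$ with $I$ countable, are *encoded* by sets of marks $Z(\xi)$ if:

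- (E1) Whenever $\phi_\xi(x)\ne\phi_{\xi'}(x)$, some cell $Q\ni x$ is marked differently by $Z(\xi)$ and $Z(\xi')$ and satisfies $|\phi_\xi(x)-\phi_{\xi'}(x)|\le Cw_Q^2$.
- (E2) For every $\xi$, the sets $Z(\xi^t)\setminus Z(\xi)$, $t\in I$, are pairwise disjoint.

Call $(\tau,\kappa)$ *admissible* if $\tau$ is a sufficiently large power of two and $\kappa\le\tau\le\kappa\ln\kappa/30000$.

**Lemma V.1.** There is $c_0>0$ with the following property. Take a finite or infinite sequence of admissible pairs $(\tau_i,\kappa_i)$ and scales $\sigma_i>0$. Put
$$\mu_i=e^{-3\tau_i/\kappa_i},\qquad\delta_i=\sigma_i^2\kappa_i\mu_i^2/4,$$
and suppose that $\sigma_{i+1}\kappa_{i+1}\le c_0\sigma_i\mu_i$. Then there is an encoded family of coercive functions $\phi_\xi$ on $\mathbb R^8$ with $C$-Lipschitz gradients, where $I=\bigsqcup_iI_i$ and $c\tau_i\le|I_i|\le\tau_i$, such that:

- a) A fixed point $x^0$ outside all halos satisfies $\phi_\xi(x^0)-\phi_\xi^*\le3\sigma_1^2\kappa_1$.
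- b) At every point, $\delta=\phi_\xi-\phi_\xi^*$ and $\gamma=\|\nabla\phi_\xi\|$ satisfy, for some $i$,
$$\delta\le C\kappa_i\gamma^2,\qquad\text{and also}\quad\delta\le C(\sigma_i^2\tau_i+\gamma^2)\ \text{ if }\kappa_i=\tau_i.\tag{1}$$
- c) For $t\in I_1\cup\dots\cup I_i$, no point is $\delta_i$-optimal for both $\phi_\xi$ and $\phi_{\xi^t}$.

The second lemma splits such a family between the clients. It uses only four additional variables, however many scales the family has.

**Lemma V.2.** For each family in Lemma V.1 and all $m\ge2$, $n\ge12$, there is a random instance satisfying Assumption II.1 with an absolute constant $r=r_0$ and with $\Delta=3\sigma_1^2\kappa_1$. Its objective satisfies (1). Moreover, for every protocol and every $i$,
$$\mathbb P\big(f(x^k)-f^*\le\delta_i\big)\le2/3\quad\text{whenever } k\le c(\tau_1+\dots+\tau_i).\tag{2}$$

## VI. Conclusion

For smooth non-convex FL of any fixed dimension $n\ge12$, unlimited local computation improves on quantized GD by at most a factor depending on $m$, $n$ and $\theta$. This holds with or without the KL property.

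The constants in the construction are very large. We do not determine the least possible dimension or the optimal dependence on $m$ and $n$. The instances are not analytic, so they do not rule out faster methods under higher smoothness.

## References

[1] S. Zhou and G. Y. Li, "FedGiA: An efficient hybrid algorithm for federated learning," arXiv:2205.01438.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu, "FedPD: A federated learning framework with adaptivity to non-IID data," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[4] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[5] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

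[6] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," COLT, 2023.

[7] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions," arXiv:2606.28278.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[9] S. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, vol. 3, 1993.

[10] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," COLT, 2020.

[11] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," COLT, 2023; arXiv:2310.09157.

[12] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[13] J. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

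[14] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," STOC, 2019.

[15] D. Aldous, "Minimization algorithms and random walk on the d-cube," *Ann. Probab.*, vol. 11, 1983.

[16] S. Aaronson, "Lower bounds for local search by quantum arguments," *SIAM J. Comput.*, vol. 35, 2006.

[17] T. Huynh and J. Nordström, "On the virtue of succinct proofs," STOC, 2012.

[18] M. Göös and T. Pitassi, "Communication lower bounds via critical block sensitivity," *SIAM J. Comput.*, vol. 47, 2018.

[19] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," ICLR, 2021.

[20] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM J. Discrete Math.*, vol. 5, 1992.

[21] A. Razborov, "On the distributional complexity of disjointness," *Theoret. Comput. Sci.*, vol. 106, 1992.

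[22] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.

[23] G. Glaeser, "Étude de quelques algèbres tayloriennes," *J. Analyse Math.*, vol. 6, 1958.

[24] N. Alon, F. Chung, and R. Graham, "Routing permutations on graphs via matchings," *SIAM J. Discrete Math.*, vol. 7, 1994.

## Appendix A. Some Basics

We use three published results.

- **(F1) Unique disjointness [20], [21].** Two parties hold $X,Y\subset[N]$ with $|X\cap Y|\le1$. A public-coin protocol that accepts all disjoint pairs with probability at least $2/3$, and all other such pairs with probability at most $1/2$, uses at least $cN$ bits.
- **(F2) Extension [22], [23].** Let $u:E\to\mathbb R$ and $G:E\to\mathbb R^{12}$, where $E\subset\mathbb R^{12}$. Suppose that $|u(p)-u(q)-\langle G(q),p-q\rangle|\le A\|p-q\|^2$ and $\|G(p)-G(q)\|\le A\|p-q\|$ on $E$. Then $u$ extends to $\mathbb R^{12}$ with a $CA$-Lipschitz gradient equal to $G$ on $E$.
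- **(F3) Routing [24].** Every permutation of the grid $[N]^7$ is a product of at most $CN$ steps, each swapping the endpoints of some vertex-disjoint grid edges.

Fix a smooth step $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$.

For $u\ge0$ and $D>0$, define the truncation $M(u,D)=D\psi(u/D)$, where
$$\psi(t)=t\ \ (t\le1),\qquad\psi(t)=t-\tfrac14(t-1)^2\ \ (1\le t\le3),\qquad\psi(t)=2\ \ (t\ge3).$$
Then $\min\{u,D\}\le M\le\min\{u,2D\}$. Its partial derivatives satisfy
$$0\le M_u,M_D\le2,\qquad M_u+M_D\ge1,\qquad uM_u+DM_D=M,\tag{3}$$
and its second derivatives are $O(1/D)$. Thus $M(u(x),D(x))$ has a bounded Hessian if $\|\nabla D\|^2\le CD$ and $\|\nabla^2D\|\le C$, and if
$$\|\nabla u\|^2\le CD,\quad\|\nabla^2u\|\le C\qquad\text{where } u<3D.\tag{4}$$
Hessians are understood almost everywhere.

Fix $\lambda>0$. For $g\ge0$ defined on part of $\mathbb R\times\mathbb R^7$, put $\mathcal Ag=\partial_sg+3\|\nabla_yg\|$. We refer to $s$ as time. Call $g$ *steep* if
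$$\mathcal Ag\ge2+\lambda g\ \text{ where } g\ge1,\qquad\partial_sg\le\|\nabla_yg\|\ \text{ where } g\le1.\tag{5}$$
Two observations will be used.

- **(S1)** The first inequality holds wherever $1\le g\le\lambda^{-2}$ and $\mathcal Ag\ge4\sqrt g$. In particular, if $\|\pi'\|\le1$, then $\|y-\pi(s)\|^2$ is steep wherever it is at most $\lambda^{-2}$.
- **(S2)** Let $D(s)>1$ and $D'\ge2+\lambda D$. If $u$ is steep where $u<3D$, then $M(u,D)$ is steep. Indeed, $M=u$ where $M\le1$. Elsewhere, (3) gives $\mathcal AM=M_u\mathcal Au+M_DD'\ge2+\lambda M$.

## Appendix B. Proofs of All Theorems

### A. Key lemmas

Fix an admissible $(\tau,\kappa)$, put $\lambda=3/\kappa$, and let $a_*$ be a large absolute constant. Starting from $\log_2\tau$, apply $a\mapsto\lceil4a/5\rceil$ until the value lies in $[a_*,2a_*]$. List the values as $a_0<\dots<a_K$. Since $\tau$ is large, $K\ge1$.

Within this subsection, subscripts refer to these levels. Put
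$$\tau_k=2^{a_k},\qquad b_k=\tau_k/\tau_0,\qquad R_k=2^{\lceil0.79a_k\rceil},\qquad w_k=2^{\lceil0.502a_k\rceil},$$
$$D_k(s)=(\tau_k+2s)e^{\lambda(s+\tau_k)},\qquad-\tau_k/4\le s\le4\tau_k.$$
Admissibility gives $\lambda\le10^{-4}(\ln\tau_k)/\tau_k$. Therefore
$$\tau_k/2\le D_k\le\tau_k^{1.001},\qquad D_k'\ge2+\lambda D_k,\qquad(D_k')^2\le D_k,\qquad|D_k''|\le1.$$
Write $A\ll A'$ if $A/A'\le\tau_k^{-c}$. Such ratios are as small as we wish when $a_*$ is large. Since $a_k=\frac54a_{k-1}+O(1)$, comparing exponents gives
$$\sqrt{D_k}\ll w_k\ll R_{k-1}\ll R_k\ll\tau_{k-1}\ll\lambda^{-1},\qquad w_{k+1}\ll R_{k-1},\qquad\tau_k\ll(R_k/R_{k-1})^7.\tag{6}$$

For $0\le t<b_k$, let $c_t=(1,\text{binary digits of }t)\in\mathbb F_2^{1+\log_2b_k}$. These vectors are distinct and nonzero. The *label* of $\xi\in\{0,1\}^{b_k}$ is $H_k(\xi)=\sum_t\xi_tc_t$.

For $k\ge1$, (6) allows us to choose an injection $p_k$ of the labels into $16R_{k-1}\mathbb Z^7\cap[-R_k/16,R_k/16]^7$ with $p_k(0)=0$. Put $p_0(0)=0$ and $p_0(1)=(w_1,0,\dots,0)$. Then $\|p_k\|\le R_k/4$, and $p_k$ takes values in $w_{k+1}\mathbb Z^7$ for $k<K$. We call $p_k(H_k(\xi))$ the *exit* of $\xi$.

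**Lemma B.1.** For each $k\le K$ there are $\ell_k\le2\tau_k$ and functions $g_{k,\xi}$ on $[-\tau_k/4,4\tau_k]\times\mathbb R^7$, $\xi\in\{0,1\}^{b_k}$, with the following properties.

- a) $0\le g_{k,\xi}\le2D_k$, with equality on the right for $\|y\|\ge R_k$. For $s\le0$, $g_{k,\xi}=M(\|y\|^2,D_k)$. For $s\ge\ell_k$, $g_{k,\xi}=M(\|y-e\|^2,D_k)$, where $e$ is the exit of $\xi$.
- b) $g_{k,\xi}$ is steep, and its gradient is $C$-Lipschitz with $C$ independent of $k$.
- c) The family is encoded on $0\le s\le\ell_k$. All widths are at most $w_k/10$, and nested cells have width ratio at most $10^{-4}$. All halos lie in $[-w_k,\ell_k+w_k]\times B(0,R_k)$, and those of color 0 lie in $\{s\le\ell_k-w_k\}$.

*Proof.* For $k=0$, take $\ell_0=\tau_0$ and
$$g_{0,\xi}=M\big(\|y-\chi(s/\tau_0)p_0(\xi)\|^2,D_0\big).$$
Use the single cell $[0,\tau_0]\times B(0,R_0/2)$, of width $w_0/10$ and color 1, with one mark present when $\xi=1$. The claims follow from (4), (S1) and (S2).

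Let $k\ge1$, and abbreviate $R=R_k$, $\bar R=R_{k-1}$ and $\ell=\ell_{k-1}$. Split $\xi$ into $J=\tau_k/\tau_{k-1}$ consecutive blocks $\xi_{[j]}$. Let $h_j$ be the sum of $\xi_tc_t$ over the blocks before block $j$, and let $e_j$ be the level-$(k-1)$ exit of $\xi_{[j]}$. By the form of $c_t$, the increment $h_{j+1}-h_j$ depends only on $j$ and $e_j$.

The interval $[0,\ell_k]$ consists of $J$ layers. Each layer is a chamber followed by a corridor. Outside this interval, use the formulas in a).

*The chamber.* In layer $j$, center $y$ at $p_k(h_j)$ and use a local time $s\in[-2R,\ell+2R]$. We evaluate $D_{k-1}$ at local time and $D_k$ at global time. Put
$$\tilde g=\begin{cases}g_{k-1,\xi_{[j]}},&s\le\ell+R,\\ M(\|y-e_j\|^2,D^*),\quad D^*=D_{k-1}+(s-\ell-R)^2,&s\ge\ell+R,\end{cases}$$
and define
$$W=\big(\|y\|-\bar R\chi(s/R+1)\big)_+^2,\qquad u=\chi(s/R+2)\,\tilde g+W,\qquad g_{k,\xi}=M(u,D_k).$$
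Thus the valley widens, the smaller instance runs on its floor, and the floor then rises.

Since $9D_k\le(w_k/10)^2$, the following holds when $s\ge\ell+R$ and $\|y-e_j\|\ge w_k/10$:
$$\tilde g=2D^*\ \text{ if } D^*\le3D_k,\qquad u\ge3D_k\ \text{ otherwise}.\tag{7}$$
At the start of the chamber, $g_{k,\xi}=M(\|y\|^2,D_k)$. Near its end, $g_{k,\xi}=M(\|y-e_j\|^2,D_k)$, because $D_k\ll R^2$. Throughout, $g_{k,\xi}=2D_k$ for $\|y\|\ge2\bar R$.

*The corridor.* Return to global coordinates and consider the grid $w_k\mathbb Z^7\cap[-R/8,R/8]^7$. The rule
$$p_k(h_j)+e_j\mapsto p_k(h_{j+1})+e_j$$
is injective on all possible pairs $(h_j,e_j)$. Extend it to a permutation of the grid and route it by (F3).

Next, bring each vertex of each box $p_k(h)+[-\bar R,\bar R]^7$ to the center of that box. Treat the axes in turn, alternating between even and odd edges along the current axis. Cross an edge only if doing so approaches the center.

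Altogether this takes at most $CR/w_k$ steps, whose matchings do not depend on $\xi$. Pad the number of steps so that it is odd. Give each step duration $2w_k$, and let $\pi(s)$ follow the route with profile $\chi$. Then $\|\pi'\|\le1$ and $\|\pi''\|\le C/w_k$. In the corridor, set
$$g_{k,\xi}=M(\|y-\pi(s)\|^2,D_k).$$

All pieces join in a $C^1$ manner. Also $\ell_k/\tau_k\le\ell_{k-1}/\tau_{k-1}+CR_k/\tau_{k-1}$. By (6), these increments sum to less than one. This proves a).

*Steepness.* Corridors and the times outside $[0,\ell_k]$ are covered by (S1) and (S2). The same observations, with induction, show that $\tilde g$ is steep. It remains to check $u$ where $u<3D_k$.

For $s\le-R$, we have $u\le2\|y\|^2$, $\partial_su\ge0$ and $\|\nabla_yu\|\ge2\|y\|$. Hence $\mathcal Au\ge4\sqrt u$. If $u\le1$, then $\partial_su\le2\|y\|^2/R\le\|\nabla_yu\|$.

For $s\ge-R$, we have $u=\tilde g+W$ and $-\|\nabla_yW\|\le\partial_sW\le0$. Therefore $\mathcal AW\ge4\sqrt W\ge\lambda W$. Where $W>0$, the vector $\nabla_y\tilde g$ is a nonnegative multiple of $y$: it is radial for $s\le0$, and zero for $s\ge0$ by a) and (7). Consequently
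$$\|\nabla_yu\|=\|\nabla_y\tilde g\|+\|\nabla_yW\|,\qquad\mathcal Au=\mathcal A\tilde g+\mathcal AW.$$
This proves the second inequality in (5). It proves the first unless $\tilde g<1$ and $W>0$. In that case $\tilde g=\|y\|^2$ and $u\le2\|y\|^2$, so (S1) applies again.

*Smoothness.* For local times $0\le s\le\ell$ and $\|y\|\le\bar R$, we have $g_{k,\xi}=g_{k-1,\xi_{[j]}}$, because $2D_{k-1}\le D_k$. Everywhere else, $g_{k,\xi}$ is an explicit expression with at most two truncations, to which (4) applies. The derivatives of the steps $\chi$ contribute bounded terms by (6), and $((D^*)')^2\le CD^*$. Thus the Hessian bound at level $k$ is the maximum of the previous bound and an absolute constant. This proves b).

*Cells.* In each layer, create the following cells for every label $h$ and every possible inner exit $e$. Times are local.

1. A *chamber cell* $[-2R,\ell+2R]\times B(p_k(h),2\bar R)$, of width $w_k/10$ and color 0. One mark is present when $h=h_j$.
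2. A copy of the level-$(k-1)$ system centered at $p_k(h)$. It carries the marks of $\xi_{[j]}$ when $h=h_j$, and no marks otherwise.
3. An *exit cell* $[\ell,\ell+R]\times B(p_k(h)+e,w_{k-1}/10)$, of width $w_{k-1}/10$ and color 0. One mark is present when $(h,e)=(h_j,e_j)$.

In corridor step $i$, create a *corridor cell* for each matched edge and each unmatched vertex. It is the time interval of the step times the closed $w_k/10$-neighborhood of that edge or vertex. Its width is $w_k/10$ and its color is $i\bmod2$. If the route uses the cell, one of its four marks records the initial and final vertices of the step. Extend the cells of step 1 backward to local time $\ell+R$.

We check Definition V.1. Distinct cells of one step are at least $w_k$ apart, as are distinct chambers. The colors alternate along the sequence chamber, step 1, step 2, and so on. Hence cells of width $w_k/10$ and equal color have disjoint halos.

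The halos of types 2 and 3 lie inside their chamber cell, and their widths are $\ll w_k$. Exit halos are disjoint from one another and, by c) at level $k-1$, from the inner halos of color 0. Inner halos of color 1 are separated in time from all corridors. So we have a cell system with the stated extent.

*Property (E1).* The value and gradient at $x$ can be determined by the following reading procedure.

- At a corridor time, read the corridor cell containing $x$. If there is none, or it is unmarked, the function is $2D_k$. Otherwise the mark determines the formula.
- At a chamber time, read the chamber cell containing $x$. If there is none, or it is unmarked, the function is $2D_k$.
- In a marked chamber, stop if $s\le0$ and recurse if $0\le s\le\ell$. If $\ell\le s\le\ell+R$, read the exit cell containing $x$, if any. If $s\ge\ell+R$, read the step-1 cell containing $x$, if any. This suffices by (7).

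Suppose two strings give different values, and consider the first cell read on which they disagree. If it has width $w_l/10$, the values differ by at most $2D_l\le(w_l/10)^2$. Here we use that $M$ is 1-Lipschitz in its first argument. This is (E1).

*Property (E2).* Fix layer $j$. A flip in a later block creates no mark in this layer. A flip $t$ in an earlier block occupies chamber $h_j+c_t$. These chambers differ from each other and from $h_j$. Flips within block $j$ keep chamber $h_j$. They create disjoint sets of inner marks by induction, and they have distinct exits.

Therefore all flips in blocks $1,\dots,j$ enter the corridor at distinct vertices. They stay distinct during the permutation. Afterward they lie in distinct boxes, with labels $h_{j+1}+c_t$. A corridor mark records its initial vertex, so no two of these flips share one. ∎

The next lemma closes both ends of the valley and makes its slope decay geometrically.

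**Lemma B.2.** Put $\bar\mu=e^{-3\tau/\kappa}$. There are an absolute constant $C_1\ge3$ and an encoded family of coercive $C^1$ functions $F_\xi\ge0$ on $\mathbb R^8$, $\xi\in\{0,1\}^{b_K}$, with the following properties.

- a) On $B(0,2C_1\kappa)$, the gradient is $C$-Lipschitz and $\|\nabla F_\xi(x)-2x\|\le C_1\kappa$. All halos lie in $B(0,2\kappa)$ and miss $(-\kappa,0)$, where $F_\xi=2\kappa$.
- b) $F_\xi-F_\xi^*\le C\kappa\|\nabla F_\xi\|^2$. If $\kappa=\tau$, then also $F_\xi\le C(\tau+\|\nabla F_\xi\|^2)$.
- c) $F_\xi^*\le\kappa\bar\mu^2/2$. The sets $\{F_\xi\le\kappa\bar\mu^2\}$ lie in $B(0,2\kappa)$ and are disjoint for different labels.
- d) $F_\xi$ has a unique stationary point $x^*$. On $B(x^*,\bar\mu/4)$ it is a quadratic, determined by the label, with Hessian between $cI$ and $CI$. This ball lies in a color-0 cell of width at least $1000\bar\mu$ that is marked exactly for this label. The ball meets no other halo.

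*Proof.* Write $g=g_{K,\xi}$, $D=D_K$ and $R=R_K\le\kappa^{0.8}$. Let $e$ be the exit of $\xi$. We now call the second argument of $g$ by the name $\eta$. For $3\tau\le s\le3\tau+R$, redefine
$$g=M\big(\|\eta-e\|^2+q(s),D\big),\qquad q(s)=\kappa^2\big(e^{(s-3\tau)/\kappa}-1\big)^2.$$
The Hessian stays bounded by (4), and $g=2D$ near $s=3\tau+R$.

Since $q'\ge2\sqrt q$, the function $u=\|\eta-e\|^2+q$ satisfies $\mathcal Au\ge2\sqrt u\ge2+\lambda u$ for $4\le u\le\lambda^{-2}$. By the calculation in (S2), (5) therefore holds outside the *bowl* $\{s\ge3\tau,\ u\le4\}$.

Change variables by
$$\mu=e^{-s/\kappa},\qquad v=\kappa(1-\mu),\qquad y=\mu\eta.\tag{8}$$
Let $v_1,v_2$ correspond to $s=3\tau$ and $s=3\tau+R$. The function $h(v,y)=\mu^2(\kappa/2+g)$ satisfies
$$\nabla_yh=\mu\nabla_\eta g,\qquad\partial_vh=\mu\Big(-1-\frac{2g}{\kappa}+\partial_sg+\frac{\langle\nabla_\eta g,\eta\rangle}{\kappa}\Big).$$
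We have $\nabla_\eta g=0$ for $\|\eta\|\ge R$. Also $0\le g\le2\tau^{1.001}$, which with the Hessian bound gives $\|\nabla g\|\le C\tau^{0.501}$. Differentiating again shows that $h$ has a bounded Hessian. Outside the bowl, (5) gives
$$\partial_vh+4\|\nabla_yh\|\ge\mu(1+g/\kappa)\ \text{ if } g\ge1,\qquad\partial_vh-2\|\nabla_yh\|\le-\mu\ \text{ if } g\le1.\tag{9}$$

Put $W=(\|y\|-R\chi(8v/\kappa+1))_+^2$. For $v\le v_2$, define
$$F=\tfrac\kappa2\mu^2+\chi(8v/\kappa+2)\,\mu^2g+W+(-v-\kappa)_+^2,$$
where the second term is zero for $v\le-\kappa/4$. Near $v_2$ the function $h$ depends only on $v$. For $v\ge v_2$, define
$$F=h(v_2)+h'(v_2)(v-v_2)+(v-v_2)^2+W.$$
These formulas give $\|\nabla^2F\|\le C$ and $\|\nabla F-2x\|\le C_1\kappa$ on $B(0,\kappa^{1.1})$. They also give $F(-\kappa,0)=2\kappa$.

We prove b) in four regions.

- *The region $v\le-\kappa/8$.* Here $\|\nabla_yF\|\ge2\|y\|$. If $\|y\|\le1$, then $\partial_vF\le-1/2$. If $v\le-\kappa$, then $\partial_vF=-\mu+2(v+\kappa)$. Hence $\|\nabla F\|\ge c(1+\|y\|+(-v-\kappa)_+)$, and $F\le C(\kappa+\|\nabla F\|^2)$.
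- *The region $-\kappa/8\le v\le v_2$, outside the bowl.* Here $F=h+W$. As in Lemma B.1, the two $y$-gradients are aligned, and $-\|\nabla_yW\|\le\partial_vW\le0$. So (9) gives $\|\nabla F\|\ge c(\mu(1+g/\kappa)+\sqrt W)$. Hence $h\le C\kappa\|\nabla F\|^2$ and $W\le C\|\nabla F\|^2$.
- *The region $v\ge v_2$.* By (9), $h'(v_2)>0$ and $h(v_2)\le\kappa h'(v_2)^2$. Also $F\le h(v_2)+C\|\nabla F\|^2$ and $\|\nabla F\|\ge h'(v_2)$.
- *The bowl.* Here $F=\frac\kappa2\mu^2+\|y-\mu e\|^2+(v-v_1)^2$ with $\mu=1-v/\kappa$. This is a quadratic with Hessian between $cI$ and $CI$. Its minimizer $x^*$ solves $y=\mu e$ and $v-v_1=\mu/2$. The bowl contains $B(x^*,\bar\mu/4)$.

Thus $x^*$ is the only stationary point of the coercive function $F$, and the first claim of b) follows. The second follows because $h\le C\tau$ when $\kappa=\tau$.

For c), note that $F(v_1,\bar\mu e)=\kappa\bar\mu^2/2$. Suppose $F\le\kappa\bar\mu^2$. Then $v<v_2$, since $h(v_2)>\kappa\bar\mu^2$. Also $\mu^2\le2\bar\mu^2$, so $s\ge2\tau\ge\ell_K$. Finally $g\le2\kappa\le D$, so $\|y/\mu-e\|^2\le2\kappa$. Distinct exits are more than $w_K\gg\sqrt\kappa$ apart. This proves c).

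It remains to give the cells. Add to the system of Lemma B.1 a *final cell* $[\ell_K,3\tau+R]\times B(e,w_K/10)$ for each possible exit $e$. It has width $w_K/10$ and color 0, and one mark is present when $e$ is the true exit. Property (E2) persists because different flips have different exits.

Map each cell $Q$ by (8), and give its image the width $\frac12w_Q\inf_{Q^+}\mu$. On the halos, the differential of (8) is $\mu(I+O(R/\kappa))$. Hence each new halo lies in the image of the old one.

On any halo other than a final one, $\mu$ varies by a factor of at most two. So the nesting condition and (E1) persist there. For final cells, (E1) follows from $D\le\tau^{1.001}$, $w_K^2\ge\tau^{1.004}$ and $\mu\ge\tau^{-0.0002}$. The claims about halos in a) and d) follow from the construction. ∎

### B. Proof of Lemma V.1

Let $F_i$ be the family of Lemma B.2 for $(\tau_i,\kappa_i)$, with its own index set $I_i$. The bottom level has bounded size, so $c\tau_i\le|I_i|\le\tau_i$. Put $d_i=C_1\sigma_i\kappa_i$, and choose $c_0$ so that $2d_{i+1}\le\sigma_i\mu_i/4$.

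Start from $\phi^{(0)}(x)=\|x\|^2$. Suppose $\phi^{(i-1)}$ has a unique stationary point $x_{i-1}^*$ and is a quadratic with Hessian between $cI$ and $CI$ on $B(x_{i-1}^*,2d_i)$. Put
$$A(x)=\sigma_i^2F_i\big((x-x_{i-1}^*)/\sigma_i\big)+\text{constant}.$$
Choose the constant so that $\phi^{(i-1)}-A$ has minimum zero on the shell $d_i\le\|x-x_{i-1}^*\|\le2d_i$. On this shell, $0\le\phi^{(i-1)}-A\le Cd_i^2$, and both functions have radial derivative at least $cd_i$. Define
$$\phi^{(i)}=A+\chi\big(\|x-x_{i-1}^*\|/d_i-1\big)\big(\phi^{(i-1)}-A\big).$$

On the shell, $\phi^{(i)}$ has radial derivative at least $cd_i$ and a Hessian bounded by an absolute constant. Inside the shell it equals $A$, and outside it equals $\phi^{(i-1)}$. So the induction continues, and the Hessian bounds do not accumulate.

Let $\phi$ be the last function or the limit. It has a $C$-Lipschitz gradient, and
$$|\phi-\phi^{(i)}|\le Cd_{i+1}^2\le C\sigma_i^2\mu_i^2.\tag{10}$$
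This gives a) with $x^0=\sigma_1(-\kappa_1,0)$.

*Proof of b).* Let $x$ lie in $B(x_{i-1}^*,2d_i)$ but not in the next ball, so that $\phi=\phi^{(i)}$ near $x$. The inequalities (1) hold for $\phi^{(i)}$ by Lemma B.2 b) inside the shell. They hold on the shell because the gap there is at most $Cd_i^2$.

If there is a next ball, the minimum of $\phi^{(i)}$ outside its interior is attained on its boundary, since there is no other stationary point. Hence $\phi^{(i)}(x)-\min\phi^{(i)}\ge cd_{i+1}^2$. By (10), replacing $\min\phi^{(i)}$ with $\phi^*$ costs only a constant factor.

Outside the first ball, $\phi-\phi^*\le C\|\nabla\phi\|^2$ directly. A point in infinitely many balls is the minimizer of $\phi$.

*Proof of c).* By (10), a $\delta_i$-optimal point of $\phi$ is $2\delta_i$-optimal for $\phi^{(i)}$. Outside the interior of $B(x_{i-1}^*,d_i)$, the minimum of $\phi^{(i)}$ is attained on the boundary. Therefore such a point lies in the scaled copy of $\{F_i\le\kappa_i\mu_i^2\}$. A flip in $I_i$ changes the label of $F_i$, so Lemma B.2 c) separates the two solution sets. Flips in earlier sets are covered because $\delta_i$ decreases with $i$.

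*Encoding.* Call the labels of the first $i-1$ blocks an *address* for block $i$. The address determines the ball $B(x_{i-1}^*,2d_i)$ and the restriction of $\phi^{(i-1)}$ to it. Place a scaled copy of the cells of $F_i$ at every possible address, and mark only the copy at the true address. By Lemma B.2 d), this is a cell system.

A flip in $I_i$ creates marks only in the true copy of block $i$ and in copies below the changed address. Different flips lead to different changed addresses. This proves (E2).

For (E1), suppose $\phi_\xi(x)\ne\phi_{\xi'}(x)$. Take the last block $i$ for which the two strings have the same address and its ball contains $x$. It exists by (10). The difference of the two functions $\phi^{(i)}$ is controlled by (E1) for $F_i$.

Later blocks contribute only if $x$ lies in the next ball of one string. In that case the labels of block $i$ differ, so the final cell containing $x$ is marked differently. Its squared width bounds this contribution, up to a constant, by (10). ∎

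### C. Proof of Lemma V.2

*Splitting the marks.* A *splitting* of a set $Z$ of marks assigns $\alpha_j,\beta_j\in\mathbb Z_4$ to every possible mark $j$, so that
$$j\in Z\iff\alpha_j+\beta_j\in\{2,3\}.$$
The four entries of $\alpha$ in a cell $Q$ form an integer $\alpha_Q\in\{0,\dots,255\}$. For each color, define a function
$$x\mapsto\sum_{Q\text{ of that color}}\alpha_Q\big(w_Q-\operatorname{dist}(x,Q)\big)_+.$$
Call these functions $\zeta_1,\zeta_2$. Define $\zeta_3,\zeta_4$ from $\beta$ in the same way.

Within one color, the halos containing a point form a chain with geometrically decreasing widths, and the sets $Q^+\setminus Q$ are disjoint. Thus each $\zeta_l$ is bounded and 255-Lipschitz.

Suppose two splittings differ on a cell $Q\ni x$, say in $\alpha$. Among the cells of that color whose halos contain $x$, take the widest one $Q_0$ on which $\alpha$ differs. Then $x\in Q_0$, and the corresponding functions differ at $x$ by at least $(1-255/999)w_{Q_0}\ge w_Q/2$.

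By (E1), any splittings of $Z(\xi)$ and $Z(\xi')$ therefore satisfy
$$|\phi_\xi(x)-\phi_{\xi'}(x)|\le C\|\zeta(x)-\zeta'(x)\|^2,\qquad\|\nabla\phi_\xi(x)-\nabla\phi_{\xi'}(x)\|\le C\|\zeta(x)-\zeta'(x)\|.\tag{11}$$
To see the second inequality, put $d=\|\zeta(x)-\zeta'(x)\|$. The first bounds the difference of the functions by $C(d+t)^2$ on $B(x,t)$. Hence the difference of the gradients at $x$ is at most $C(d+t)^2/t+Ct$. Now let $t$ decrease to $d$.

*A common extension.* Let $E\subset\mathbb R^{12}$ be the union of the graphs of $\zeta$, over all $\xi$ and all splittings of $Z(\xi)$. At $(x,\zeta(x))$, prescribe the value $\phi_\xi(x)$ and the gradient $(\nabla\phi_\xi(x),0)$.

For $p=(x,\zeta(x))$ and $q=(x',\zeta'(x'))$, we have $\|\zeta(x)-\zeta'(x)\|\le C\|p-q\|$. By (11) and the smoothness of $\phi_{\xi'}$, the prescribed data are well defined and satisfy (F2) with $A=C$.

Let $U(x,z)$ be the extension. It is a single function, independent of $\xi$ and of the splitting. We may make it bounded below without changing the data on $E$. To do so, add $C(\|z\|-L)_+^2$, where $L$ bounds all $\|\zeta\|$.

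*A smooth penalty for a Lipschitz graph.* For each $l$, we construct $P_l(x,z_l)\ge0$ from $\zeta_l$ alone. It will have a $C$-Lipschitz gradient, vanish on the graph of $\zeta_l$, and satisfy
$$(z_l-\zeta_l(x))\,\partial_{z_l}P_l\ge(z_l-\zeta_l(x))^2.\tag{12}$$

For $t\in2^{\mathbb Z}$, mollify $\zeta_l$ to obtain $\zeta_{l,t}$ with $|\zeta_{l,t}-\zeta_l|\le t$, $\|\nabla\zeta_{l,t}\|\le C$ and $\|\nabla^2\zeta_{l,t}\|\le C/t$. Choose a smooth even function $\omega$ that is nondecreasing on $[0,\infty)$. Require it to vanish on $[0,2]$, to be constant on $[10,\infty)$, and to satisfy $\omega'\ge8$ on $[3,9]$. Put
$$P_l=\sum_{t\in2^{\mathbb Z}}t^2\,\omega\big((z_l-\zeta_{l,t}(x))/t\big).$$

Let $d=|z_l-\zeta_l(x)|$. A term vanishes unless $t<d$, and its derivatives vanish unless also $d\le11t$. Thus the series converges locally uniformly, and its finite partial sums have uniformly bounded Hessians. Every nonzero $z_l$-derivative has the sign of $z_l-\zeta_l(x)$. The term with $4t\le d<8t$ gives (12).

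*The instance.* For a large absolute constant $\Lambda$, set
$$f(x,z)=\big[U+\Lambda(P_1+P_2)\big]+\big[\Lambda(P_3+P_4)\big].$$
The first bracket depends only on $\alpha$, and the second only on $\beta$. Give a multiple of the first to $\lceil m/2\rceil$ clients and a multiple of the second to the others, so that the average is $f$. Both multipliers are at most three.

At $(x,\zeta(x))$, the function $f$ has value $\phi_\xi(x)$ and gradient $(\nabla\phi_\xi(x),0)$. Put $d=\|z-\zeta(x)\|$. By (12), $\langle\nabla_zf,z-\zeta(x)\rangle\ge(\Lambda-C)d^2\ge d^2$. Consequently
$$d\le\|\nabla f\|,\qquad\phi_\xi(x)+d^2/2\le f\le\phi_\xi(x)+Cd^2,\qquad\|\nabla\phi_\xi(x)\|\le C\|\nabla f\|.$$
So $f$ is coercive, $f^*=\phi_\xi^*$, and (1) holds for $f$. A $\delta_i$-optimal point of $f$ projects to one of $\phi_\xi$.

Since $\zeta(x^0)=0$, translating $(x^0,0)$ to the origin gives the stated $\Delta$. For $n>12$, add the squared norm of the remaining coordinates to each loss. Finally, take $\xi$ uniformly at random, and split each mark independently and uniformly.

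*The lower bound.* Suppose a protocol using $k$ bits finds a $\delta_i$-optimal point with probability greater than $2/3$. Let $X,Y\subset I_1\cup\dots\cup I_i$ with $|X\cap Y|\le1$. The two parties draw $\xi$ publicly and form
$$Z_X=Z(\xi)\cup\bigcup_{t\in X}Z(\xi^t),\qquad Z_Y=Z(\xi)\cup\bigcup_{t\in Y}Z(\xi^t).$$
By (E2), $Z_X\cap Z_Y$ equals $Z(\xi)$ if $X\cap Y=\emptyset$. It equals $Z(\xi)\cup Z(\xi^t)$ if $X\cap Y=\{t\}$.

The indicator vectors of $Z_X$ and $Z_Y$ form a splitting of $Z_X\cap Z_Y$. Independently for each mark, draw a uniform $u\in\mathbb Z_4$ and a fair coin publicly. According to the coin, replace $(\alpha_j,\beta_j)$ by $(\alpha_j+u,\beta_j-u)$ or by $(u-\alpha_j,1-\beta_j-u)$. This produces a uniform splitting of the same set without communication.

Each party builds its clients' losses, which are defined for every $\alpha$ or $\beta$. They simulate $k$ bits of the protocol and accept if the projected estimate is $\delta_i$-optimal for $\phi_\xi$.

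Disjoint pairs are accepted with probability greater than $2/3$. If $X\cap Y=\{t\}$, the law of the estimate depends only on the unordered pair $\{\xi,\xi^t\}$. By Lemma V.1 c), the acceptance probability is then at most $1/2$. Now (F1) gives (2). ∎

### D. Proofs of Theorems IV.1 and IV.2

*Upper bounds.* Algorithm 1 maintains $\|\nabla f(x)\|\le G$. Indeed, this inequality gives $\|\sum_iq_i\|_\infty\le6m\sqrt n<N/2$. So the server decodes correctly, and $\|\hat g-\nabla f(x)\|\le G/10$. Both kinds of update then preserve the inequality.

When $x$ moves, the error is at most $\|\hat g\|/4$. Hence $f$ decreases by at least
$$\frac{\|\hat g\|^2}{4r}\ge\max\Big\{\frac{G^2}{25r},\frac{\|\nabla f(x)\|^2}{7r}\Big\}.$$
After $j$ rounds containing $S$ moves, $j=2S+\frac12\log_2(2r\Delta/G^2)$.

For Type-I, stop when $G^2\le\epsilon$. Until then $S\le25r\Delta/\epsilon$, so $j\le Cr\Delta/\epsilon$.

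For Type-II, a move reduces a gap $\delta$ by at least $\delta^{2\theta}/(7r\nu)$. While the gap exceeds $\epsilon$, we therefore have
$$S\le7r\nu\int_\epsilon^\Delta t^{-2\theta}\,dt,\qquad G^2\ge\epsilon^{2\theta}/\nu.$$
Thus $j\le CT$.

*Lower bounds.* Rescaling the values and the variables preserves $\rho$ and the ratios in both theorems. So assume $r=r_0$ and $\Delta=1$, and apply Lemma V.2.

*Type-I.* Use one block with $\kappa=\tau$ and $\sigma^2=C'\epsilon$. Let $\tau$ be the largest power of two with $3\sigma^2\tau\le1$. If $C'$ is large, (1) shows that $\|\nabla f\|^2\le\epsilon$ implies $f-f^*\le C\tau\epsilon\le\delta_1$. By (2), $c/\epsilon$ bits are necessary.

*Type-II with $\theta>1/2$.* For blocks with $\kappa_i=\tau_i$, the second inequality in (1) gives either $\delta\le C\gamma^2$ or $\delta\le C\sigma_i^2\tau_i$. Combining it with the first, we get, for $\delta\le1$,
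$$\delta^{2\theta}\le C\big(1+\tau_i(\sigma_i^2\tau_i)^{2\theta-1}\big)\gamma^2.\tag{13}$$
Use one block with $\sigma^2\tau=4e^6\epsilon$, so that $\delta_1=\epsilon$. Let $\tau$ be the largest power of two below $c\rho\epsilon^{1-2\theta}$. By (13), Assumption II.2 holds. The bound follows from (2).

*Type-II with $\theta=1/2$.* Put $\kappa_i=\kappa=c\rho$, so that (1) gives Assumption II.2. Let $L=\ln(1/\epsilon)$. Let $\tau_i=\tau$ be the largest power of two below $\kappa\min\{L,\ln\kappa\}/30000$. Take $3\sigma_1^2\kappa=1$ and $\sigma_{i+1}=c_0\sigma_i\mu_i/\kappa$.

Then $\delta_1=e^{-6\tau/\kappa}/12\ge\sqrt\epsilon$ and $\delta_{i+1}\ge\kappa^{-3}\delta_i$. With $N=1+\lfloor L/(6\ln\kappa)\rfloor$ blocks, we have $\delta_N\ge\epsilon$. By (2), at least $cN\tau\ge c\rho L$ bits are necessary. ∎

### E. Proof of Theorem IV.3

Again let $r=r_0$ and $\Delta=1$, and now use infinitely many blocks.

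For $\theta=1/2$, use the last construction with $\min\{L,\ln\kappa\}$ replaced by $\ln\kappa$. With $k_i=\lfloor ci\tau\rfloor$, we have $\delta_i\ge\kappa^{-3i}\ge e^{-Ck_i/\rho}$.

For $\theta>1/2$, take $\kappa_i=\tau_i$ and $\sigma_i^2\tau_i=(c\rho/\tau_i)^{1/(2\theta-1)}$. Since $\theta<1$, the product $\sigma_i\tau_i$ tends to zero as $\tau_i\to\infty$. A sufficiently fast-growing sequence $\tau_i$ therefore meets the scale condition of Lemma V.1 and has $3\sigma_1^2\tau_1\le1$. Assumption II.2 follows from (13). With $k_i=\lfloor c\tau_i\rfloor$, we have $\delta_i\ge c(\rho/k_i)^{1/(2\theta-1)}$.

In both cases, (2) shows that each event $\{f(x^{k_i})-f^*>\delta_i\}$ has probability at least $1/3$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/3$. ∎

### F. Proof of Corollary IV.1

Use the functions $\phi_\xi$ themselves, with the finitely many blocks chosen in Subsection D. For $n>8$, add the squared norm of the remaining coordinates.

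To answer a query at $x$, first read the final cells of the address balls containing $x$, in order, stopping if a mark is absent. An absent mark determines the answer. Otherwise, apply the reading procedure of Lemma B.1 in the last block reached, or read its final cell if $x$ lies beyond the last corridor.

On $Z(\xi)$, this procedure inspects at most four absent marks per query, because it continues only through present ones. Extend it arbitrarily to other sets of marks.

Run an algorithm with $N$ queries on $Z(\xi)$, for uniform $\xi$. By (E2), its run on $Z(\xi)\cup Z(\xi^t)$ is identical for all but $4N$ values of $t\in I$. On this union, symmetry and Lemma V.1 c) show that its output solves $\phi_\xi$ with probability at most $1/2$.

Averaging over $t$, its success probability on $\phi_\xi$ is at most $1/2+4N/|I|$. Success probability $3/4$ therefore requires $N\ge|I|/16\ge c\sum_i\tau_i$. ∎
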